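# Approximation Thresholds for Weakly Modular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a bounded supermodularity ratio helps when a monotone set function is maximized under a cardinality constraint. Sakaue proved that a ratio close to 1/2 on small subsets does not help, and left open the case where the ratio is bounded on the whole domain. We show that it then always helps. For submodular functions with supermodularity ratio β ≤ 1/2, the approximation threshold in the value oracle model is exactly $1-(1-\beta)^{1/\beta}$. For a general submodularity ratio γ and β ≤ 1/2, it is $1-e^{-\gamma}+\Theta(\beta\gamma^3)$. We also strengthen Sakaue's hardness theorem and extend it to every γ.

## 1 Introduction

This paper concerns the problem

$$\max_{S\subseteq[d]}F(S)\quad\text{subject to } |S|\le k,\tag{1}$$

where $F$ is monotone and *weakly modular*: its submodularity ratio is at least $\gamma>0$ and its supermodularity ratio is at least $\beta>0$. The greedy algorithm achieves the factor $1-e^{-\gamma}$ [4], and taking the $k$ best singletons achieves $\gamma\beta$ [13]. For $\beta\le1/2$, the better of these factors does not depend on $\beta$ at all.

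Sakaue [13] proved that this is unavoidable in one case. Suppose the ratios are measured only on subsets of size at most $k$, with $\gamma=1$ and $\beta=1/2-o(1)$. Then polynomially many evaluations cannot beat $1-1/e$. His discussion of that theorem leaves open whether ratios bounded on the whole domain allow a better guarantee. We answer this question and quantify the improvement.

### 1.1 Our Contribution

Let $\rho^*(\gamma,\beta)$ be the supremum of the factors that randomized algorithms can guarantee in expectation with polynomially many evaluations, when both ratios are bounded on the whole domain.

**Theorem 1.** *For all $\beta\in(0,1/2]$ and $\gamma\in(0,1]$,*

$$\rho^*(1,\beta)=1-(1-\beta)^{1/\beta}\qquad\text{and}\qquad\frac{\beta\gamma^3}{9}\le\rho^*(\gamma,\beta)-(1-e^{-\gamma})\le\beta\gamma^3 .$$

At Sakaue's parameters $(1,1/2)$, the threshold thus rises from $1-1/e$ to exactly $3/4$. Theorem 1 combines two groups of results, whose proofs are in the appendix.

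**Hardness.** Section 3 gives the upper bounds, which hold against randomized algorithms making exponentially many evaluations. It also shows, for every $\gamma$, that $1-e^{-\gamma}$ remains optimal if the supermodularity ratio is $1/(1+\gamma)$ for increments of at most $k$ elements.

**Approximation algorithm.** Section 4 gives a polynomial-time algorithm for the lower bounds. It beats $1-e^{-\gamma}$ for every $\gamma,\beta>0$.

### 1.2 Related Work

Das & Kempe [4] introduced the submodularity ratio, and Bogunovic et al. [3] introduced the supermodularity ratio. Nemhauser & Wolsey [11] proved that $1-1/e$ is optimal for submodular functions. Harshaw et al. [8] proved that $1-e^{-\gamma}$ is optimal when the supermodularity ratio is unrestricted. Our first hard family is a variant of their constructions, with an added supermodular term.

Bounded curvature gives better guarantees [2, 14], but it is a stronger assumption than a bounded supermodularity ratio [3, 13]. Neagu et al. [10] recently analyzed batch greedy under these parameters. They also show that greedy can be held to $1-(1-1/k)^k$ on a submodular function with $\beta=1/2$, so greedy cannot attain Theorem 1.

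The expression in Theorem 1 is known from two other settings. Ageev & Sviridenko [1] obtain $1-(1-1/p)^p$ for explicit coverage functions in which every point lies in at most $p$ sets. These functions have $\beta\ge1/p$, and our result extends that guarantee to all monotone submodular functions with this ratio. Filmus et al. [6], following Feldman et al. [5], obtain $1-(1-c)^{1/c}$ for submodular functions when $k=cd$. Their hardness result matches it when $1/c$ is an integer, by an instance of Vondrák [15]. Our second hard family extends that instance to non-integer exponents. Our algorithm assumes no relation between $k$ and $d$.

The algorithm uses the reduction to online linear optimization that Pedramfar & Aggarwal [12] call upper linearization, together with online gradient ascent [16]. Weighted gradients along a path also appear in non-oblivious local search [7]. The exponential coordinates, and the spare budget they create, come from [5]. The new ingredients are the inequalities in Propositions 2 and 3.

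## 2 Preliminaries

### 2.1 Notation and Definitions

**Sets and set functions.** Objective functions are monotone and satisfy $F(\emptyset)=0$. We write $F(S\mid L):=F(S\cup L)-F(L)$ and $a^+:=\max\{a,0\}$. The indicator vector of $S$ is $\mathbf 1_S$. Running times count evaluations of $F$, real arithmetic and random sampling at unit cost.

**Submodularity and supermodularity ratios.** As in [13], $\gamma_{s',s}$ and $\tilde\gamma_{s',s}$ are the largest numbers in $[0,1]$ with

$$\gamma_{s',s}F(S\mid L)\le\sum_{j\in S}F(j\mid L)\qquad\text{and}\qquad\tilde\gamma_{s',s}\sum_{j\in S}F(j\mid L)\le F(S\mid L)$$

for all disjoint $L,S$ such that $|L|\le s'$ and $|S|\le s$. We call $F$ *$(\gamma,\beta)$-weakly modular* if $\gamma_{d,d}\ge\gamma$ and $\tilde\gamma_{d,d}\ge\beta$. Submodularity is the case $\gamma=1$.

### 2.2 A Continuous Extension

For $z\in\mathbb R^d_{\ge0}$, let $R(z)$ contain each $j$ independently with probability $1-e^{-z_j}$. Put $\Phi_L(z):=\mathbb E F(L\cup R(z))$ and $\Phi:=\Phi_\emptyset$. Differentiation gives $\partial_j\Phi_L(z)=\mathbb EF(j\mid L\cup R(z))$.

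Let $F$ be $(\gamma,\beta)$-weakly modular, and apply the definition to $L\cup R(z)$ and $T\setminus(L\cup R(z))$. Taking expectations gives, for all $L,T\subseteq[d]$,

$$\gamma(\Phi_{L\cup T}-\Phi_L)\le\langle\nabla\Phi_L,\mathbf 1_T\rangle\le\beta^{-1}(\Phi_{L\cup T}-\Phi_L).\tag{2}$$

We also use the fact that the multilinear extension dominates the Lovász extension (see [15]). That is, if $G$ is submodular and $R$ contains each $j$ independently with probability $y_j$, then

$$\mathbb EG(R)\ge\int_0^1G(\{j:y_j>u\})\,du.\tag{3}$$

## 3 Hardness Result

**Theorem 2.** *Fix $\gamma\in(0,1]$, $\epsilon>0$, and one of the following classes with its factor $\rho$.*

- *(a) Functions with $\gamma_{d,d}\ge\gamma$ and $\tilde\gamma_{d,k}\ge\frac1{1+\gamma}$. Here $\rho=1-e^{-\gamma}$.*
- *(b) $(\gamma,\beta)$-weakly modular functions, where $0<\beta\le\frac1{1+\gamma}$. Here $\rho=1-e^{-\gamma}+\frac{\beta\gamma^3}{2(1-\beta)}$.*
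- *(c) $(1,\beta)$-weakly modular functions, where $0<\beta\le\frac12$. Here $\rho=1-(1-\beta)^{1/\beta}$.*

*Any randomized algorithm with expected factor $\rho+\epsilon$ on this class needs $e^{\Omega(d)}$ evaluations for infinitely many $d$.*

**Discussion.** Sakaue's theorem assumes $\gamma_{k,k}=1$ and $\tilde\gamma_{k,k}\ge1/2-o(1)$. Part (a) with $\gamma=1$ implies it, with functions that are submodular everywhere and without the $o(1)$ term. Part (a) allows $L$ to be arbitrary. The improvement in Theorem 1 is therefore due to the bound on large increments $S$.

The instances in part (c) can have $k/d=c$ for any rational $c\in(0,1/2]$. So the factor $1-(1-c)^{1/c}$ of [6] is optimal for all these $c$, including those for which $1/c$ is not an integer.

## 4 Approximation Algorithm

### 4.1 Certificates

**Definition 1.** A *$\rho$-certificate* assigns to each $x\in[0,1]^d$ two vectors $r\ge0$ and $\lambda$ such that $1-e^{-r_j}\le x_j$ for all $j$ and

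$$\Phi(r)+\langle\lambda,\mathbf 1_O-x\rangle\ge\rho F(O)\qquad\text{for all }O\subseteq[d].\tag{4}$$

The vector $\lambda$ must be a sum of at most four vectors with entries $\int_0^1\phi_j(t)\,\partial_j\Phi(z(t))\,dt$. Here $\phi_j(t)\in[0,3]$ and $z(t)\ge0$ are given by explicit formulas in $x,t,\gamma,\beta$.

Each summand has the unbiased estimate $(\phi_j(t)F(j\mid R(z(t))))_j$ with $t$ uniform in $[0,1]$. Let $\hat\lambda(x)$ be the sum of these estimates. Let $W:=\max_jF(j)$. We assume $W>0$, since otherwise $F=0$.

**Algorithm 1** (accuracy $\epsilon\in(0,1)$)

1. Set $\delta:=\epsilon^{1/\gamma}$. If $(k+1)e^{-\delta^2k/4}>\gamma\epsilon$, solve (1) by enumeration and stop.
2. Set $\Lambda:=12d^{3/2}W/\gamma$, $I:=\lceil k\Lambda^2/(\epsilon W)^2\rceil$, $\eta:=\sqrt{k/I}/\Lambda$ and $x^1:=0$.
3. For $i=1,\dots,I$, let $x^{i+1}$ be the Euclidean projection of $x^i+\eta\hat\lambda(x^i)$ onto $\{x\in[0,1]^d:\sum_jx_j\le k\}$.
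4. Pick $i\in[I]$ uniformly. Put each $j$ in $R$ independently with probability $(1-\delta)x^i_j$. Return $R$ if $|R|\le k$, and $\emptyset$ otherwise.

**Proposition 1.** *Given a $\rho$-certificate and $\gamma_{d,d}\ge\gamma$, Algorithm 1 has expected factor at least $\rho-3\epsilon$. It runs in polynomial time for fixed $\gamma$ and $\epsilon$.*

### 4.2 Guarantees

**Proposition 2.** *For $0<\beta\le1/2$, every $(1,\beta)$-weakly modular function has a $\rho$-certificate with $\rho=1-(1-\beta)^{1/\beta}$.*

The path from $0$ to $r=x$ gives the usual factor $1-1/e$ and leaves $-\ln(1-x_j)-x_j$ unused in coordinate $j$. When $x$ is concentrated, spending this remainder gives a gain. When $x$ is spread out, the supermodularity ratio forces its support to retain value even after $O$ is added. The proof balances these two effects exactly.

**Proposition 3.** *For $\gamma,\beta\in(0,1]$, every $(\gamma,\beta)$-weakly modular function has a $\rho$-certificate with*

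$$\rho=1-\exp\left(-\gamma-\frac{\beta\gamma^3(3-\gamma)}6\right).$$

Propositions 1 and 2 and Theorem 2(c) give the equality in Theorem 1. Theorem 2(b) gives the upper bound $\beta\gamma^3$. For the lower bound, put $y=\beta\gamma^3/3\le1/6$. By Propositions 1 and 3, the gain over $1-e^{-\gamma}$ is at least $e^{-1}(1-e^{-y})\ge11y/(12e)\ge\beta\gamma^3/9$.

## 5 Conclusion

A supermodularity ratio bounded on the whole domain always permits a factor better than $1-e^{-\gamma}$. For $\beta\le1/2$, we determined the gain exactly for submodular functions and within a factor of nine in general. Theorem 2(b) and Proposition 3 also show that the gain is $(1/2+o(1))\beta\gamma^3$ as $\beta,\gamma\to0$. We have not determined the exact threshold for $\gamma<1$ or for $1/2<\beta<1$.

# Appendix

Section A proves Theorem 2. Sections B, C and D prove Propositions 1, 2 and 3, respectively.

## A Hardness Result

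We hide a uniformly random $k$-subset $M\subseteq[d]$. For each fixed $S$ and $\xi>0$, Hoeffding's bound for sampling without replacement [9] gives

$$\Pr\big[\,|S\cap M|/k>|S|/d+\xi\,\big]\le e^{-2\xi^2k}.\tag{A1}$$

The first lemma is the standard indistinguishability argument.

**Lemma A1.** *Let $F_0$ be independent of $M$, with $F_0(S)\le v_0$ for $|S|\le k$. Suppose that $F_M(M)\ge v_1>0$ for all $M$, and that $\Pr[F_M(S)\ne F_0(S)]\le p$ for each $S$. Then every algorithm making at most $Q$ evaluations has expected factor at most $v_0/v_1+(Q+1)p$ on some $F_M$.*

**Proof.** Fix the random bits and run the algorithm on $F_0$. With probability at least $1-(Q+1)p$, the function $F_M$ agrees with $F_0$ on all queried sets and on the output. The run on $F_M$ is then identical and has factor at most $v_0/v_1$. Average over the random bits. □

The second lemma lets us truncate a function, so that large queries reveal nothing, while keeping both ratios.

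**Lemma A2.** *Let $1-D$ and $H$ be monotone and normalized, each with $\gamma_{d,d}\ge\gamma$, and let $\beta,\tau,\delta\in(0,1)$. Suppose that $D(L)-D(L\cup j)\le\delta/k$ whenever $D(L\cup j)<\tau$. Then*

$$F(S):=1-\max\{D(S),\tau\}+H(S)+\frac{\delta|S|}{(1-\beta)k}\tag{A2}$$

*is monotone and normalized, with $\gamma_{d,d}\ge\gamma$. It satisfies $F(S\mid L)\ge\beta\sum_{j\in S}F(j\mid L)$ for every disjoint pair $L,S$ for which $1-D+H$ does.*

**Proof.** Truncation replaces each gain $g$ of $1-D$ at $L$ by $\min\{g,c\}$, where $c=(D(L)-\tau)^+$. Since $\sum_j\min\{g_j,c\}\ge\min\{\sum_jg_j,c\}$, the bound $\gamma$ is preserved. It is also preserved under sums.

Truncation increases no gain. It decreases each single-element gain by at most $\delta/k$, and hence the gain of $S$ by at most $\delta|S|/k$. The last term of (A2) adds exactly $\delta|S|/k$ to $F(S\mid L)-\beta\sum_{j\in S}F(j\mid L)$. □

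### Proof of Theorem 2(a) and (b)

**Construction.** For (a), set $\beta=1/(1+\gamma)$ and $\omega=0$. For (b), set $\omega=\beta\gamma/(1-\beta)$. Fix a rational $\delta\in(0,1/2)$, and let $k$ be large with $\delta k$ an integer. Put $\vartheta=1-\gamma/k$ and $h(S)=(|S\cap M|-\delta k)^+$, and define

$$D(S)=\vartheta^{|S|-h(S)}\Big(1-\frac{h(S)}k\Big),\qquad H(S)=\frac\omega k\Big(\gamma|S|+(1-\gamma)\max\{h(S),|S|-k\}\Big).$$

**Submodularity ratio.** Let $G=1-D$ and $j\notin L$. If adding $j$ increases $h$, then $G(j\mid L)=\vartheta^{|L|-h(L)}/k$. Otherwise $G(j\mid L)=\gamma D(L)/k$. Both expressions are nonincreasing in $L$.

As $L$ grows, an element can pass only from the second case to the first. This requires $j\in M$ and $h(L)=0$, where the second expression is $\gamma$ times the first. Hence $G(j\mid L)\ge\gamma G(j\mid L')$ for $L\subseteq L'\not\ni j$, and telescoping gives $\gamma_{d,d}\ge\gamma$. The same bound holds for $H$, whose single-element gains lie in $[\gamma\omega/k,\omega/k]$.

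**Supermodularity ratio.** For disjoint $L,S$, put

$$c=h(L\cup S)-h(L),\qquad A=\frac{\gamma(|S|-c)}k,\qquad B=\frac c{k-h(L)}\le1.$$

The formulas for the gains give $\sum_{j\in S}G(j\mid L)\le D(L)(A+B)$. Indeed, equality holds if $|L\cap M|\ge\delta k$, and otherwise the sum is $D(L)\gamma|S|/k$. Moreover,

$$D(L\cup S)=D(L)\vartheta^{|S|-c}(1-B)\le D(L)\frac{1-B}{1+A},$$

so $G(S\mid L)\ge D(L)\frac{A+B}{1+A}$. Since $\beta(1+\gamma)\le1$, we obtain

$$\beta\sum_{j\in S}G(j\mid L)-G(S\mid L)\le\big(\beta(1+A)-1\big)^+\le\beta\gamma\Big(\frac{|S|}k-1\Big)^+.\tag{A3}$$

The right side vanishes for $|S|\le k$, as (a) requires.

For (b), note that

$$\max\{h(S),|S|-k\}=\big(|S\cap M|+\max\{-\delta k,\,|S\setminus M|-k\}\big)^+.$$

This is a nondecreasing convex function of a monotone supermodular function, so $H$ is supermodular. Therefore

$$H(S\mid L)-\beta\sum_{j\in S}H(j\mid L)\ge(1-\beta)H(S\mid L)\ge(1-\beta)H(S)\ge\beta\gamma\Big(\frac{|S|}k-1\Big)^+.$$

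Together with (A3), this shows that $G+H$ has $\tilde\gamma_{d,d}\ge\beta$.

**Hiding $M$.** Since $1-h/k\ge\delta$ and $\vartheta\ge1/2$, we have $G(j\mid L)\le2D(L\cup j)/(\delta k)$. Thus Lemma A2 applies with $\tau=\delta^2/2$. Let $F_M$ be the function (A2), and let $F_0$ be the same formula with $h$ replaced by $0$.

Set $C=1+\gamma^{-1}\ln(1/\tau)\ge2$ and $d=\lceil2Ck/\delta\rceil$. If $|S|\ge Ck$, then $\vartheta^{|S|-k}\le\tau$ and $|S|-k\ge h(S)$, so $F_M(S)=F_0(S)$. If $|S|<Ck$, then (A1) gives $h(S)=0$ with probability at least $1-e^{-\delta^2k/2}$. Lemma A1 therefore applies with $p=e^{-\Omega(d)}$ and

$$v_0=1-\vartheta^k+\omega\gamma+\frac\delta{1-\beta},\qquad v_1=(1-\delta)(1+\omega).$$

As $k\to\infty$ and then $\delta\to0$, the ratio $v_0/v_1$ tends to

$$1-e^{-\gamma}+\frac\omega{1+\omega}(\gamma-1+e^{-\gamma})\le1-e^{-\gamma}+\frac{\omega\gamma^2}2.\qquad\square$$

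### Proof of Theorem 2(c)

**Construction.** Fix a rational $n\in[2,1/\beta]$ and $\delta\in(0,1)$. Let $k$ be large with $d=nk$ an integer. Associate with $S$ the numbers

$$u=1-\frac{|S\setminus M|}{d-k},\qquad v=1-\frac{|S\cap M|}k,\qquad z=\frac{(n-1)u+v}n=1-\frac{|S|}d.$$

Define $D(S)=D(u,v)$ by

$$D(u,v)=\begin{cases}z^n&\text{if }v\ge(1-\delta)u,\\[2pt] (1-\delta/n)^{n-1}u^{n-1}\big(v+\delta\frac{n-1}nu\big)&\text{otherwise.}\end{cases}$$

As a function of $v$, the second branch is the tangent to the first at $v=(1-\delta)u$. Hence $D\le z^n$. Both branches are homogeneous of degree $n$, so their partial derivatives satisfy Euler's identity

$$uD_u+vD_v=nD.\tag{A4}$$

On the dividing line, $D$ and $D_v$ agree for the two branches, and by (A4) so does $D_u$. Thus $D$ is continuously differentiable.

**Ratios.** Since $n\ge2$, both partial derivatives are nonnegative and nondecreasing in each variable on each branch, and hence everywhere. So $G=1-D$ is monotone and submodular.

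Let $L,S$ be disjoint, and let $L$ and $L\cup S$ correspond to $(u,v)$ and $(u',v')$. By (A4) and monotonicity of the derivatives, $nD(u',v')\le u'D_u(u,v)+v'D_v(u,v)$. Subtracting this from (A4) gives

$$nG(S\mid L)\ge(u-u')D_u(u,v)+(v-v')D_v(u,v)\ge\sum_{j\in S}G(j\mid L).$$

Hence $G$ has $\tilde\gamma_{d,d}\ge1/n\ge\beta$.

**Hiding $M$.** The gradient of $D$ vanishes at the origin, so for some $\zeta\in(0,1/2)$ both derivatives are at most $\delta$ on $[0,2\zeta]^2$. Since $D$ is positive away from the origin, there is $\tau\in(0,\delta)$ such that $D(u,v)<\tau$ implies $u,v\le\zeta$. One element changes $u$ or $v$ by at most $1/k$. So for $k\ge1/\zeta$, Lemma A2 applies with $H=0$. Let $F_M$ be the resulting function, and let $F_0$ be the same formula with $z^n$ in place of $D$.

If $z^n\le\tau$, then $F_M(S)=F_0(S)$. Otherwise put $\xi=\delta\tau^{1/n}/2$. By (A1), $v\ge z-\xi$ with probability at least $1-e^{-2\xi^2k}$. In that event $u\le z+\xi$, so

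$$(1-\delta)u\le z-\delta z+\xi\le z-\xi\le v,$$

and again $F_M(S)=F_0(S)$.

Since $D(1,0)\le\delta$, Lemma A1 applies with $v_0=1-(1-1/n)^n+2\delta$, $v_1=1-\delta$ and $p=e^{-\Omega(d)}$. Taking $\delta$ small and $n$ close to $1/\beta$ completes the proof. □

## B Guarantee of Algorithm 1

**Proof of Proposition 1.** Step 1 enumerates only when $k$ is bounded in terms of $\gamma$ and $\epsilon$, so the running time is polynomial. Suppose it does not enumerate, and let $O$ be optimal.

We have $W\le F(O)$ and $F(S)\le|S|W/\gamma$ for all $S$, so $\|\hat\lambda\|_2\le\Lambda$. Projection does not increase the distance to $\mathbf 1_O$. Hence

$$2\eta\langle\hat\lambda(x^i),\mathbf 1_O-x^i\rangle\le\|x^i-\mathbf 1_O\|_2^2-\|x^{i+1}-\mathbf 1_O\|_2^2+\eta^2\Lambda^2.$$

Summing over $i$ and taking expectations gives

$$\frac1I\sum_{i=1}^I\mathbb E\langle\lambda(x^i),\mathbf 1_O-x^i\rangle\le\Lambda\sqrt{k/I}\le\epsilon F(O).$$

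Let $f(x)$ be the expected value of $F$ when each $j$ is included independently with probability $x_j$. Monotonicity gives $f(x)\ge\Phi(r(x))$. By (4), the point $x$ picked in Step 4 satisfies $\mathbb Ef(x)\ge(\rho-\epsilon)F(O)$.

Now fix $x$. Take independent uniform $U_j\in[0,1]$, and put $R_t=\{j:U_j<tx_j\}$ and $g(t)=\mathbb EF(R_t)=f(tx)$. Then

$$\gamma(g(1)-g(t))\le\mathbb E\sum_{j\in R_1\setminus R_t}F(j\mid R_t)=(1-t)g'(t).$$

So $(g(1)-g(t))(1-t)^{-\gamma}$ is nonincreasing, and $g(1-\delta)\ge(1-\delta^\gamma)g(1)=(1-\epsilon)f(x)$.

Finally, Chernoff's bound gives $\Pr[|R|>k]\le e^{k(\delta+\ln(1-\delta))}\le e^{-\delta^2k/2}$. Also $\mathbb E|R|^2\le(k+1)^2$. By Cauchy–Schwarz, discarding infeasible sets loses at most $(W/\gamma)(k+1)e^{-\delta^2k/4}\le\epsilon F(O)$. □

## C Certificate for Submodular Functions

Fix $x\in[0,1]^d$. Put $\rho=1-(1-\beta)^{1/\beta}$, $b=\beta/(1-\beta)$, $\bar x_j=\min\{x_j,\beta\}$ and $T_\theta=\{j:x_j>\theta\}$.

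Let $\xi$ be uniform in $(0,1)$, and let $Z=T_{\beta/\xi}$. Then $\pi_j:=\Pr[j\in Z]=(1-\beta/x_j)^+$, with $\pi_j=0$ if $x_j=0$. In this section, $\mathbb E$ denotes expectation over $\xi$.

For $\theta\in[0,1)$, define

$$\sigma(\theta)=-\ln(1-\theta)-\theta,\qquad P(\theta)=e^{-\sigma(\theta)/\beta},\qquad m(\theta)=\frac{P(\theta)}{1-\theta},\qquad q=m(\beta).$$

Direct calculation gives

$$\sigma'=\frac\theta{1-\theta},\qquad P'=-\frac{\theta m}\beta,\qquad m'=\frac{\beta-\theta}{\beta(1-\theta)}\,m,\qquad(1-\beta)q=e(1-\rho).\tag{A5}$$

On $[0,\beta]$, therefore, $P$ decreases from $1$ and $m$ increases from $1$ to $q$.

We write $X\succeq Y$ if there is a vector $\lambda$, independent of $O$, such that $X+\langle\lambda,\mathbf 1_O-x\rangle\ge Y$ for all $O$. This relation is transitive and is preserved by nonnegative combinations. Apart from ordinary inequalities, we use only $\langle\lambda,x\rangle\succeq\langle\lambda,\mathbf 1_O\rangle$, for four explicit vectors $\lambda^1,\dots,\lambda^4$.

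The following lemma is the main step. It already gives (4) when all $x_j\le\beta$.

**Lemma A3.** *Let $F$ be $(1,\beta)$-weakly modular with $\beta\le1/2$, and let $s_j=\sigma(\bar x_j)$. Then*

$$\Phi(s+x)\succeq\rho F(O)-(1-\rho)\,b\,\mathbb EF(O\cap Z).$$

**Proof.** Put $V=F(O)$ and $h(\theta)=F(T_\theta\mid O)\ge0$.

**Step 1: from $s$ to $s+x$.** Let $\lambda^1=\int_0^1e^t\nabla\Phi(s+tx)\,dt$. Integrating the derivative of $e^t\Phi(s+tx)$ and applying (2) gives

$$e\Phi(s+x)-\Phi(s)=\int_0^1e^t\Phi(s+tx)\,dt+\langle\lambda^1,x\rangle\succeq\int_0^1e^t\Phi_O(s+tx)\,dt.$$

The set $R(s+tx)$ contains $j$ with probability at least $y_t(\bar x_j)$, where $y_t(\theta)=1-e^{-\sigma(\theta)-t\theta}$ is strictly increasing and $y_t(0)=0$. Monotonicity and (3), applied to $F(\cdot\mid O)$, give

$$\Phi_O(s+tx)\ge V+\int_0^\beta h(\theta)y_t'(\theta)\,d\theta.$$

Since $\int_0^1e^ty_t(\theta)\,dt=e^\theta-1$, we conclude that

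$$e\Phi(s+x)\succeq\Phi(s)+(e-1)V+\int_0^\beta e^\theta h(\theta)\,d\theta.\tag{A6}$$

**Step 2: decay of the gains between $0$ and $s$.** For $\theta\in[0,\beta]$, let $z_j(\theta)=\sigma(\min\{x_j,\theta\})$. This path runs from $0$ to $s$, with $z'=\sigma'\mathbf 1_{T_\theta}$ except at finitely many points.

Fix $Q\subseteq O$ and put $L=O\setminus Q$. Along the path, let $E=\Phi_O-\Phi_L$ and $J=\Phi_{O\cup T_\theta}-\Phi_O$. Submodularity gives $J\le h$. By (2) and monotonicity,

$$\langle\nabla\Phi_O,\mathbf 1_{T_\theta}\rangle\ge J,\qquad\langle\nabla\Phi_L,\mathbf 1_{T_\theta}\rangle\le(E+J)/\beta.$$

Therefore $E'\ge-\sigma'(E/\beta+h/b)$, that is, $(E/P)'\ge-\sigma'h/(bP)$. Submodularity also gives $\sum_{j\in Q}\partial_j\Phi\ge\sum_{j\in Q}\partial_j\Phi_L\ge E$. Integrating, and using that $P$ decreases, we get for every $Q\subseteq O$ and every $\theta\in[0,\beta]$

$$\sum_{j\in Q}\partial_j\Phi(z(\theta))\ge P(\theta)\big(V-F(O\setminus Q)\big)-\frac1b\int_0^\theta\sigma'(u)h(u)\,du.\tag{A7}$$

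**Step 3: the value at $s$.** Define

$$\lambda^2_j=\int_0^{\bar x_j}\frac{\theta}{x_j(1-\theta)}\,\partial_j\Phi(z(\theta))\,d\theta,$$

with $\lambda_j^2=0$ if $x_j=0$. Integration along the path gives $\Phi(s)=\langle\lambda^2,x\rangle$.

Let $Q_\theta=O\cap(T_\theta\setminus T_{\theta/\xi})$. Each $j\in O\cap T_\theta$ belongs to $Q_\theta$ with probability $\theta/x_j$. Hence

$$\Phi(s)\succeq\langle\lambda^2,\mathbf 1_O\rangle=\int_0^\beta\frac1{1-\theta}\,\mathbb E\sum_{j\in Q_\theta}\partial_j\Phi(z(\theta))\,d\theta.$$

Apply (A7). In its last term, use $\frac1{b(1-\theta)}\le\frac1\beta$ and exchange the order of integration. This gives

$$\Phi(s)\succeq\int_0^\beta m(\theta)\,\mathbb E[V-F(O\setminus Q_\theta)]\,d\theta-\int_0^\beta\frac{\theta(\beta-\theta)}{\beta(1-\theta)}h(\theta)\,d\theta.\tag{A8}$$

Since $\beta\le1/2$, we have $1-\theta/\beta\le(1-\theta)^2$. By (A5), for $\theta\in[0,\beta]$,

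$$m'+\frac{\theta(\beta-\theta)}{\beta(1-\theta)}=\frac{\beta-\theta}{\beta(1-\theta)}(m+\theta)\le(1-\theta)(m+\theta)\le1+\theta\le e^\theta.$$

Thus (A6) and (A8) yield

$$e\Phi(s+x)\succeq(e-1)V+\int_0^\beta m'h\,d\theta+\int_0^\beta m\,\mathbb E[V-F(O\setminus Q_\theta)]\,d\theta.\tag{A9}$$

**Step 4: combining the two integrals.** Let $w_j=F(j)=\partial_j\Phi(0)$ and $w(S)=\sum_{j\in S}w_j$. Put $\nu_j=(m(\bar x_j)-1)/x_j$, with $\nu_j=1$ if $x_j=0$. Since $1\le m(\theta)\le1/(1-\theta)$ on $[0,\beta]$, we have $0\le\nu_j\le2$. Let $\lambda_j^3=\beta\nu_jw_j$.

The supermodularity ratio gives $h(\theta)\ge\beta w(O\cup T_\theta)-V$. So the first integral in (A9) satisfies

$$\int_0^\beta m'h\,d\theta\ge\beta\sum_{j\in O}(q-1-x_j\nu_j)w_j+\langle\lambda^3,x\rangle-(q-1)V\succeq\sum_{j\in O}p_jw_j-(q-1)V,\tag{A10}$$

where $p_j=\beta\big(q-1+(1-x_j)\nu_j\big)$.

For the second integral, let $N=w-F$. By submodularity $N$ is monotone, so $\Gamma:=N(O)-\mathbb EN(O\cap Z)\ge0$. For $\theta\le\beta$ we have $Z\subseteq T_{\theta/\xi}$, and hence $O\cap Z\subseteq O\setminus Q_\theta$. Therefore

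$$\mathbb E[V-F(O\setminus Q_\theta)]=\mathbb E[w(Q_\theta)-N(O)+N(O\setminus Q_\theta)]\ge\mathbb Ew(Q_\theta)-\Gamma.$$

Since $\int_0^\beta m\,d\theta\le\beta q$, it follows that

$$\int_0^\beta m\,\mathbb E[V-F(O\setminus Q_\theta)]\,d\theta\ge\sum_{j\in O}c_jw_j-\beta q\Gamma.\tag{A11}$$

Here $c_j=0$ if $x_j=0$, and otherwise, by (A5),

$$c_j=\frac1{x_j}\int_0^{\bar x_j}\theta m(\theta)\,d\theta=\frac\beta{x_j}\big(1-(1-\bar x_j)m(\bar x_j)\big).$$

For $x_j>0$, the coefficients add up to

$$p_j+c_j=\beta\Big(q-m(\bar x_j)\frac{x_j-\bar x_j}{x_j}\Big)=\beta q(1-\pi_j).$$

The outer equality also holds for $x_j=0$. Consequently,

$$\sum_{j\in O}(p_j+c_j)w_j-\beta q\Gamma=\beta q\big(w(O)-\mathbb Ew(O\cap Z)-\Gamma\big)=\beta q\big(V-\mathbb EF(O\cap Z)\big).$$

Substituting (A10) and (A11) into (A9) gives

$$e\Phi(s+x)\succeq\big(e-(1-\beta)q\big)V-\beta q\,\mathbb EF(O\cap Z).$$

Dividing by $e$ and using (A5) proves the lemma, with the vector $(\lambda^1+\lambda^2+\lambda^3)/e$. □

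Coordinates with $x_j>\beta$ still have unused budget. It pays for the negative term in Lemma A3.

**Lemma A4.** *Let $F$ be submodular, $t_j=-\ln(1-b\pi_j)$ and $a_j=x_jt_j$. Then $\Phi(a)\succeq b\,\mathbb EF(O\cap Z)$.*

**Proof.** Since $b\pi_j\le\beta$, we have $t_j\le\ln2$. Put $z_j(t)=x_j(t_j-t)^+$, $U_t=\{j:t_j>t\}$ and $\lambda_j^4=\int_0^{t_j}e^{-t}\partial_j\Phi(z(t))\,dt$. Integrating the derivative of $-e^{-t}\Phi(z(t))$ gives

$$\Phi(a)=\int_0^\infty e^{-t}\Phi(z(t))\,dt+\langle\lambda^4,x\rangle\succeq\int_0^\infty e^{-t}\big(\Phi(z(t))+\langle\nabla\Phi(z(t)),\mathbf 1_{O\cap U_t}\rangle\big)\,dt.$$

By (2) and monotonicity, the right side is at least $\int_0^\infty e^{-t}F(O\cap U_t)\,dt$. Substituting $1-e^{-t}=by$ turns this into $b\int_0^1F(O\cap\{j:\pi_j>y\})\,dy$. This equals $b\,\mathbb EF(O\cap Z)$, because $Z=\{j:\pi_j>1-\xi\}$. □

**Proof of Proposition 2.** Take $r=a+s+x$. If $x_j\le\beta$, then $1-e^{-r_j}=x_j$. If $x_j=1$, there is nothing to check. Otherwise put $u=(x_j-\beta)/(1-\beta)$, so that $b\pi_j=\beta u/x_j$. Then

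$$a_j=\sum_{i\ge1}\frac{\beta^iu^i}{i\,x_j^{i-1}}\le\beta u+\sum_{i\ge2}\frac{u^i}i=\sigma(x_j)-\sigma(\beta).$$

Hence $r_j\le-\ln(1-x_j)$, as required.

Let $G(S)=\Phi_S(a)-\Phi(a)$. By (2), $G$ is $(1,\beta)$-weakly modular, and its extension is $z\mapsto\Phi(a+z)-\Phi(a)$. Monotonicity and submodularity give $F(S)-\Phi(a)\le G(S)\le F(S)$. Applying Lemma A3 to $G$, and then Lemma A4 to $F$, we obtain

$$\begin{aligned}\Phi(r)&\succeq\Phi(a)+\rho G(O)-(1-\rho)b\,\mathbb EG(O\cap Z)\\&\ge\rho F(O)+(1-\rho)\big(\Phi(a)-b\,\mathbb EF(O\cap Z)\big)\succeq\rho F(O).\end{aligned}$$

This is (4) with $\lambda=(\lambda^1+\lambda^2+\lambda^3)/e+(1-\rho)\lambda^4$. The first three vectors are computed for $G$, so their gradients are evaluated at points shifted by $a$. All four summands have the form required by Definition 1. □

## D Certificate for Weakly Modular Functions

**Proof of Proposition 3.** Take $r_j=x_j+x_j^2/2\le-\ln(1-x_j)$, and keep the notation $T_\theta=\{j:x_j>\theta\}$. Fix $O$ and put $V=F(O)$. For $t\in[0,1]$, let

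$$A=\Phi_O(tr),\quad B=\Phi(tr),\quad D=A-B,\quad g=\nabla\Phi(tr),\quad u=\gamma(1-t),\quad a=\beta\gamma u.$$

For every set $T$, (2) and monotonicity give

$$\langle\nabla\Phi_O(tr),\mathbf 1_T\rangle\ge\gamma(\Phi_T(tr)-A)\ge\gamma\big(\beta\langle g,\mathbf 1_T\rangle-D\big).$$

Take $T=T_\theta$ and integrate over $\theta\in[0,a/2]$. Since $r_j\ge x_j$, this yields

$$A'\ge\gamma\Big(\beta\sum_j\min\{x_j,a/2\}\,g_j-\frac a2D\Big).\tag{A12}$$

Consider the potential $\Pi=e^{-u}B+(1-e^{-u})A$. It satisfies $\Pi(0)=(1-e^{-\gamma})V$ and $\Pi(1)=\Phi(r)$. Using $(e^u-1)A'\ge uA'$, then (A12), and then $x_j^2/2+a\min\{x_j,a/2\}\ge ax_j$, we get

$$e^u\Pi'=B'+(e^u-1)A'-\gamma D\ge(1+a)\langle g,x\rangle-\gamma\Big(1+\frac{ua}2\Big)D.$$

By (2), $\langle g,\mathbf 1_O\rangle\ge\gamma D$. Also $e^{-u}D=A-\Pi\ge V-\Pi$. With $\kappa(t)=\gamma a(1-u/2)\ge0$, it follows that

$$\Pi'+e^{-u}(1+a)\langle g,\mathbf 1_O-x\rangle\ge\kappa\,(V-\Pi).$$

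Let $K(t)=\int_t^1\kappa$ and $\lambda=\int_0^1e^{-K(t)-u}(1+a)\,g\,dt$. This vector has the form required by Definition 1. Multiplying the last inequality by $e^{-K(t)}$ and integrating over $[0,1]$ gives

$$\Phi(r)-V+\langle\lambda,\mathbf 1_O-x\rangle\ge e^{-K(0)}(\Pi(0)-V)=-e^{-\gamma-K(0)}V.$$

Finally, $K(0)=\beta\gamma^3(3-\gamma)/6$, which proves (4) with the stated $\rho$. □
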